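\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Equilibria in Adversarial Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching platform has to keep its users while their preferences change in ways that it can neither model nor fully observe. Jagadeesan, Wei, Wang, Jordan, and Steinhardt showed how to learn stable outcomes from bandit feedback when utilities are fixed. They asked when this remains possible if an adversary changes the utilities every round. We answer this question for large markets. We judge each outcome by its Subset Instability under the average utilities of the rounds in which it is posted; for fixed utilities, this is exactly their regret. With $n$ agents per side and perfectly transferable utility, reaching instability $\eps n$ per round takes $n(\log n)^{\Theta(1/\eps)}$ rounds, which is within polylogarithmic factors of the stochastic bound for each $\eps$. If utility is not transferable, or if any fixed fraction of each payment is lost, it takes $n^{\Theta(1/\eps)}$ rounds, even with full feedback. Lossless transfers, which play no role in the known stochastic rates, thus decide whether an adversarial market can be learned in nearly linear time. With lossless transfers we also obtain $\sqrt T$ regret against any finite class of competing platforms.
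\end{abstract}

\section{Introduction}

A marketplace that pairs customers with providers survives only as long as its users do not prefer some other arrangement. It must discover what they want from noisy feedback on the matches it makes. Moreover, what they want keeps changing: demand follows the seasons, costs follow input prices, and tastes react to the platform's own decisions. \emph{How long does a marketplace need to reach equilibrium when nothing is assumed about how preferences change?}

Jagadeesan et al.~\cite{JWWJS} studied the case of fixed preferences. They measure the distance of an outcome from equilibrium by its \emph{Subset Instability}, the least total subsidy that makes it stable. With $n$ agents per side, their optimistic algorithm incurs total instability $\widetilde O(n^{3/2}\sqrt T)$ in $T$ rounds. The instability per round therefore falls to $\eps n$ after $\widetilde O(n/\eps^2)$ rounds, and they prove this both with and without monetary transfers. Their first open question asks when equilibria can be learned if utilities are adversarial, and whether gradient-based algorithms can learn them.

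We make three contributions. (i)~We extend their objective to arbitrary sequences of utilities. (ii)~We give an algorithm for markets with transfers that needs only $n^{1+o(1)}$ rounds for every fixed $\eps$, and we prove a matching lower bound. (iii)~We prove that no such algorithm exists once transfers are lossy or absent, and we determine the order of the exponent of $n$ in that case.

\paragraph{Designing the learning objective.}
No platform can be stable for utilities that an adversary draws afresh in each round. With noisy feedback it cannot even match the instability of the best fixed outcome (Example~\ref{ex:naive}). We therefore use the standard by which forecasters are judged. The platform posts \emph{contracts}, which are labeled market outcomes, and it may post the same contract many times. Each contract should be stable for the average utilities of the rounds in which it was posted. We call the resulting regret \emph{Calibrated Instability}. For fixed utilities it equals the regret of~\cite{JWWJS}. With lossless transfers it also equals the largest profit of a competitor who sees each posted contract and lures users away according to an arbitrary rule chosen in hindsight.

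\paragraph{Designing algorithms for changing markets.}
One approach is to produce calibrated forecasts of all $2n^2$ utilities and post an outcome that is stable for the forecast. With the forecaster of Fishelson and Mohri~\cite{FM}, this takes $n^{O(1/\eps)}$ rounds. We do much better by showing that, with lossless transfers, the utilities need not be forecast.

\begin{lemma}[Informal, see Lemma~\ref{lem:main}]
Fix a matching and several windows of time. Under a weighted average of the windows' utilities, the instability of the matching with given transfers is at most the average welfare it forgoes within the windows, plus the $\ell_1$ error of the transfers as a forecast of $n$ numbers derived from the windows' dual prices.
\end{lemma}

The first term is small for some window length, because optimal welfare is bounded and cannot rise much at every subdivision of time. The second term averages over agents, so the number of windows needed to control it does not depend on $n$.

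\paragraph{Complexity of learning in a changing market.}
Let $\beta\in[0,1]$ be the fraction of a payment that reaches its recipient. Transferable utility is $\beta=1$, and non-transferable utility is $\beta=0$. Intermediate values model a tax or a commission. Table~\ref{tab} summarizes our results.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Fixed utilities \cite{JWWJS} & Adversarial utilities\\
\midrule
Lossless transfers ($\beta=1$) & $\widetilde O(n/\eps^2)$ & $n(\log n)^{\Theta(1/\eps)}$\\
Lossy transfers ($0<\beta<1$) & not studied & $n^{\Theta(1/\eps)}$\\
No transfers ($\beta=0$) & $\widetilde O(n/\eps^2)$ & $n^{\Theta(1/\eps)}$\\
\bottomrule
\end{tabular}
\caption{Rounds needed to reach instability $\eps n$ per round, for small fixed $\eps$ and large $n$. The constants in the middle row depend on $\beta$.}\label{tab}
\end{table}

\begin{theorem}[Lossless Transfers, Informal]
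If $\beta=1$, then $n(\log n)^{\Theta(1/\eps)}$ rounds of bandit feedback are necessary and sufficient to bring Calibrated Instability down to $\eps n$ per round.
\end{theorem}

\begin{theorem}[Lossy or No Transfers, Informal]
For every fixed $\beta<1$, the same goal takes $n^{\Theta(1/\eps)}$ rounds. The lower bound holds even if all utilities are revealed without noise after each round.
\end{theorem}

The upper bounds hold against adaptive adversaries, and the lower bounds use oblivious ones. The gap has an economic explanation. Suppose that in every round one member of a pair would gain from a match and the other would lose slightly less. With lossless transfers, the winner compensates the loser on the spot. With lossy transfers, the match is worthwhile only if the two later exchange roles. The platform must then predict which pairs will do so, and an adversary can make this unpredictable at every time scale at once.

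\paragraph{Connections and extensions.}
The lower bounds show that exponential dependence on $1/\eps$ is unavoidable against \emph{all} competitors. In Section~\ref{sec:ext} we show that for $\beta=1$ and any finite class $\Phi$ of competitors, a gradient-based algorithm has regret $O(\sqrt{n^3T\log|\Phi|})$.

\subsection{Related work}

Work on bandit learning of stable outcomes has treated markets without transfers~\cite{LMJ}, markets with transfers or prices~\cite{JWWJS,EPR}, and markets with Markov dynamics~\cite{Min}. Some of it allows a limited number of preference changes~\cite{MMKS} or adversarial contexts with fixed parameters~\cite{LMPM}. To our knowledge, no earlier work bounds Subset Instability when the utilities themselves are arbitrary. Lehrer~\cite{Leh} uses approachability to steer average payoffs into the core of a fixed, known game. Static matching with lossy transfers is studied in~\cite{DGJK}.

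Our objective follows the link between calibration and correlated equilibrium found by Foster and Vohra~\cite{FV}. Our algorithm borrows two devices from that literature. The first is to run a no-regret learner at many time scales and telescope the results, as Dagan et al.~\cite{DDFG} and Peng and Rubinstein~\cite{PR} do for swap regret; see~\cite{KPMP} for combinatorial bandits. This controls welfare but says nothing about transfers. The second is the harmonic forecaster of Fishelson and Mohri~\cite{FM}, which improves on~\cite{Peng,FGMS} and is analyzed further in~\cite{Sharp}. Lemma~\ref{lem:harm} is essentially theirs, and our upper bound for $\beta<1$ is a direct application of it. The new algorithmic step is the decomposition that removes the need to forecast utilities.

Adversaries built on a tree of time intervals are standard in lower bounds for swap regret and calibration~\cite{DDFG,PR,Peng}. Our lower bound for $\beta=1$ is in this tradition, with an added layer that exploits bandit feedback. Calibration lower bounds do not imply ours, since an outcome can be stable without any accurate forecast behind it. Our lower bound for $\beta<1$ rests on a feature absent from linear problems: an outcome can be stable for each of two utility functions and unstable for their average.

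\section{Preliminaries}\label{sec:prelim}

\subsection{Matching with lossless or lossy transfers}

There are $n$ customers $i$ and $n$ providers $j$, who together form the set $\A$ of agents. Except in Example~\ref{ex:naive}, we assume $n\ge3$. Logarithms are natural. Let $E$ be the set of $2n^2$ ordered pairs of agents on opposite sides. A utility function is a vector $u\in\R^E$, where $u_a(a')$ is the utility of $a$ for being matched to $a'$. For a matching $X$, let $\mu_X(a)$ be the partner of $a$. If $a$ is unmatched, we set $\mu_X(a)=a$ and $u_a(a)=0$. We write
\[
w_u(i,j)=u_i(j)+u_j(i),\qquad w_u(X)=\sum_{(i,j)\in X}w_u(i,j),\qquad W(u)=\max_X w_u(X).
\]

A matched pair can arrange any transfers in the set
\[
\mathcal T_\beta=\{(-z,\beta z):z\ge0\}\cup\{(\beta z,-z):z\ge0\}.
\]
An \emph{outcome} $o=(X,\tau)$ consists of a matching and transfers with $(\tau_i,\tau_j)\in\mathcal T_\beta$ for $(i,j)\in X$ and $\tau_a=0$ for unmatched $a$. It gives agent $a$ the payoff $\pi_a=u_a(\mu_X(a))+\tau_a$.

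A vector $p\in\R^\A$ is \emph{unblocked} for $u$ if $p\ge0$ and no pair $(i,j)$ has transfers $(\tau'_i,\tau'_j)\in\mathcal T_\beta$ with $u_i(j)+\tau'_i>p_i$ and $u_j(i)+\tau'_j>p_j$. An outcome is \emph{stable} if its payoff vector is unblocked. Stable outcomes exist for every $u$ and $\beta$ (see Appendix~\ref{app:classical}).

\begin{definition}
The \emph{instability} of an outcome with payoff vector $\pi$ is
\[
I(X,\tau;u)=\min\Big\{\sum_{a}s_a:\ s\ge0\text{ and }\pi+s\text{ is unblocked for }u\Big\}.
\]
\end{definition}

For $\beta=0$ and $\tau=0$ this is the NTU Subset Instability of~\cite{JWWJS}. For $\beta=1$ it is their Subset Instability, which has the following equivalent form~\cite[Proposition~4.2]{JWWJS}. A \emph{deviation} $d=(S,X')$ is a set $S\subseteq\A$ together with a matching $X'$ on $S$. Then
\begin{equation}\label{eq:subset}
I(o;u)=\max_d G(d,o;u),\qquad\text{where }G(d,o;u)=w_u(X')-\sum_{a\in S}\pi_a .
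\end{equation}
Taking $S=\A$ gives $I(X,\tau;u)\ge W(u)-w_u(X)$. Also, for $\beta=1$, a vector $p\ge0$ is unblocked exactly when $p_i+p_j\ge w_u(i,j)$ for all $(i,j)$. By linear programming duality~\cite{SS}, the least sum of an unblocked vector is $W(u)$. We call a minimizer a vector of \emph{dual prices}. If $u\in[-1,1]^E$, dual prices lie in $[0,2]$, since a larger entry could be lowered to $2$.

\section{Learning Problem and Feedback Model}

A \emph{contract} $c$ is an outcome $o_c$ together with a public label. The same agents are present in every round. In round $t=1,\dots,T$:
\begin{enumerate}
\item The adversary chooses $u^t\in[-1,1]^E$, which is hidden from the platform. It may use the entire history, but not the platform's random choices in round $t$.
\item The platform posts a contract $c^t$, either new or previously used, with outcome $o^t=(X^t,\tau^t)$.
\item For each matched agent $a$, the platform observes $u^t_a(\mu_{X^t}(a))$ plus noise. Conditionally on everything so far, the noise has mean zero and is $1$-subgaussian.
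\end{enumerate}
If $u^t$ does not depend on $t$, this is the model of~\cite{JWWJS} for unstructured preferences with all agents present.

\section{Measuring Stability When Preferences Change}\label{sec:measure}

The first objective one might try compares $\sum_tI(o^t;u^t)$ with $\min_o\sum_tI(o;u^t)$. This difference cannot be made sublinear.

\begin{example}\label{ex:naive}
Let $n=1$ and $\beta=1$. In each round draw two independent signs of mean $1/2$, one per agent. These are the feedback if the agents are matched. In the first environment, the customer's utility equals her sign and the provider's utility is $1/2$. In the second, the roles are reversed. The platform cannot distinguish the two.

In each environment, a matched outcome that pays $1/2$ to the agent with random utility has expected instability $1/8$. A matched outcome that gives the customer the transfer $z$ has expected instability at least $(1-z)/4$ in the first environment and at least $(1+z)/4$ in the second. The empty matching has expected instability $9/8$ in both. So in one environment the platform falls behind the best fixed outcome by at least $T/8$ in expectation.
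\end{example}

The difficulty is that feedback cannot separate fluctuations in utility from noise. Averages of utilities do not have this problem, so we base our objective on them.

\subsection{Calibrated Instability}

\begin{definition}
For each posted contract $c$, let $T_c$ be the number of rounds in which it was posted, and let $\bar u_c$ be the average of $u^t$ over those rounds. The platform's regret is its \emph{Calibrated Instability}
\[
R_T=\sum_c T_c\cdot I(o_c;\bar u_c).
\]
\end{definition}

In other words, $R_T$ is the least total subsidy, attached to contracts and paid whenever they are posted, under which no agent or pair would have preferred to opt out of any contract. It is important that contracts are judged separately. If only overall totals were examined, a platform could overpay a user on some days and overcharge her on others, although she would simply decline the latter offers.

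\subsection{Properties of Calibrated Instability}

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item If $u^t=u$ for all $t$, then $R_T=\sum_tI(o^t;u)$.
\item If $\beta=1$, then $R_T=\max_\phi\sum_tG(\phi(c^t),o^t;u^t)$, where $\phi$ ranges over all maps from contracts to deviations.
\end{enumerate}
\end{proposition}

We defer proofs to Appendix~\ref{app:measure}. The map $\phi$ describes a competitor who decides whom to recruit after seeing the platform's offer. Constant maps show that, for $\beta=1$, $R_T$ bounds both the welfare regret against the best fixed matching and the gain of any coalition that leaves permanently to form a fixed matching.

\begin{remark}
Labels are a convenience. Our lower bounds allow arbitrary labels, including none. For $\beta=1$, erasing labels cannot increase $R_T$, by part~2. For any $\beta$ and $T\le2^n$, our algorithms can write the label into the matching: reserve $\lceil\log_2T\rceil$ disjoint pairs, dissolve their members' matches, and use these pairs to spell out the contract's serial number in binary. This changes $O(\log T)$ payoffs by $O(1)$ each, so it adds $O(\log T)$ instability per round.
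\end{remark}

It is convenient to work with sums instead of averages. For an outcome $o=(X,\tau)$, a weight $\omega\ge0$, and $U\in\R^E$, define
\[
J(o;\omega,U)=I(X,\omega\tau;U).
\]
Then $J(o;\lambda\omega,\lambda U)=\lambda J(o;\omega,U)$ for $\lambda\ge0$, and contract $c$ contributes $J(o_c;T_c,T_c\bar u_c)$ to $R_T$.

\begin{lemma}\label{lem:lip}
If $|\tau_a|\le3$ for all $a$, then
\[
|J(o;\omega,U)-J(o;\omega',U')|\le4n\|U-U'\|_\infty+3n|\omega-\omega'|.
\]
In particular, $I(o;u)\le7n$ for $u\in[-1,1]^E$.
\end{lemma}

\section{Regret Bounds}\label{sec:regret}

We begin with the upper bounds. Here $C$ is an absolute constant and $\eps\in(0,1)$. The two algorithms are defined in Section~\ref{sec:inst}.

\begin{theorem}\label{thm:tu}
Let $\beta=1$. For every $T\ge n(\log n)^{C/\eps}e^{C/\eps^2}$ and every adversary, \textsc{MatchScales} has $\E R_T\le\eps nT$.
\end{theorem}

\begin{theorem}\label{thm:any}
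Let $\beta\in[0,1]$. For every $T\ge n^{C/\eps}$ and every adversary, \textsc{MatchForecast} has $\E R_T\le\eps nT$.
\end{theorem}

For fixed $\eps$ and large $n$, the first bound is $n(\log n)^{O(1/\eps)}$. The next two theorems show that the exponents have the right order.

\begin{theorem}\label{thm:tulb}
Let $\beta=1$ and $\eps\le1/25$, and let $n$ be sufficiently large in terms of $\eps$. For every $T\le n(\log n)^{1/(100\eps)}$ and every algorithm, some fixed sequence of utilities forces $\E R_T>\eps nT$, even without noise.
\end{theorem}

\begin{theorem}\label{thm:lossylb}
Let $\beta<1$ and $\eps\le(1-\beta)/513$, and let $n$ be sufficiently large in terms of $\eps$ and $\beta$. For every $T\le n^{(1-\beta)/(4000\eps)}$ and every algorithm, some fixed sequence of utilities forces $\E R_T>\eps nT$. This holds even if all of $u^t$ is revealed after round $t$.
\end{theorem}

\subsection{Algorithm}

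\paragraph{From bandit feedback to planning.}
We first separate exploration from the rest of the problem. A \emph{planner} with $M$ steps and width $K$ is a deterministic procedure of the following kind. At step $b=1,\dots,M$, having seen $y^1,\dots,y^{b-1}\in[-1,1]^E$, it assigns weights $q_b(c)\ge0$ of total at most $1$ to at most $K$ contracts. All of its transfers satisfy $|\tau_a|\le3$. Its \emph{loss} is
\[
\sum_cJ\Big(o_c;\ \sum_bq_b(c),\ \sum_bq_b(c)y^b\Big)+7n\sum_b\Big(1-\sum_cq_b(c)\Big).
\]
The second term charges for weight that is left unused.

Given a planner and $\delta\in(0,1/2]$, the meta-algorithm \textsc{MetaMatch} plays $M$ blocks of
\[
L=\big\lceil(n+K)\log(6n^2)/\delta^3\big\rceil
\]
rounds each. Fix $n$ perfect matchings that partition the customer--provider pairs. In each round of block $b$, it does exactly one of the following, using fresh randomness.
\begin{enumerate}
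\item With probability $\delta$ it \emph{explores}: it posts a uniformly random one of the $n$ fixed matchings, with zero transfers and a new label.
\item With probability $(1-\delta)q_b(c)$ it posts contract $c$.
\item With the remaining probability it \emph{idles}: it posts the empty matching with a new label.
\end{enumerate}
After the block, it sets each coordinate of $y^b$ to $n/(\delta L)$ times the sum of the exploration feedback on that coordinate, clipped to $[-1,1]$, and passes $y^b$ to the planner. After $M$ blocks it restarts with new labels. If fewer than $LM$ rounds remain at a restart, it idles until the end.

\begin{lemma}\label{lem:reduction}
If the planner's loss is at most $\delta nM$ on every sequence, then \textsc{MetaMatch} has $\E R_T\le71\delta nT$ for all $T\ge LM/\delta$.
\end{lemma}

\paragraph{Harmonic weights.}
Both of our planners use the following scheme from~\cite{FM}. Let $H_m=\sum_{k=1}^m1/k$. For distinct $r,b\in\{1,\dots,m\}$ put $\kappa_{rb}=1/(H_m|r-b|)$. Given vectors $z^1,\dots,z^m$, define
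\[
P_r(z)=\sum_{b<r}\kappa_{rb}z^b,\qquad F_r(z)=\sum_{b>r}\kappa_{rb}z^b,\qquad\omega_r=\sum_{b>r}\kappa_{rb}.
\]
Contract $r$ will be built from the past sum $P_r$ and given weight $\kappa_{rb}$ at each later time $b$. It is then judged on the future sum $F_r$. The weights on either side of any index sum to at most $1$.

\begin{lemma}\label{lem:harm}
We have $\sum_r(1-\omega_r)=m/H_m$. If $z^1,\dots,z^m\in[-1,1]^N$, then
\[
\sum_r\|F_r-P_r\|_1\le\frac{4Nm}{H_m},\qquad\text{and if $N\ge8$,}\qquad\sum_r\|F_r-P_r\|_\infty\le\frac{6m\log N}{H_m}.
\]
\end{lemma}

To make the average error per coordinate small, it suffices to take $m$ independent of $N$. To make the largest error small by this bound, $m$ must be a large power of $N$. Our main lemma lets us use only the first bound when $\beta=1$.

\subsection{Main lemma}

Let $\beta=1$. Given a matching $X$ and utilities $y$ with dual prices $p$, define the \emph{ideal transfer} of each matched customer $i$ to be $\theta_i=p_i-y_i(\mu_X(i))$. This is the transfer that makes her payoff equal to her dual price. If $y\in[-1,1]^E$, then $|\theta_i|\le3$. The matching $X$ need not be optimal for $y$.

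\begin{lemma}\label{lem:main}
Let $\beta=1$ and let $o=(X,\tau)$ be an outcome. Let $y^1,\dots,y^m$ be utility functions with dual prices $p^b$ and corresponding ideal transfers $\theta^b$ for $X$. For any weights $\kappa_b\ge0$ with sum $\omega$,
\[
J\Big(o;\omega,\sum_b\kappa_by^b\Big)\le\sum_b\kappa_b\big(W(y^b)-w_{y^b}(X)\big)+\sum_{i\text{ matched}}\Big|\sum_b\kappa_b\theta^b_i-\omega\tau_i\Big|.
\]
\end{lemma}

\begin{proof}
Let $U=\sum_b\kappa_by^b$, $p=\sum_b\kappa_bp^b$, and $\pi_a=U_a(\mu_X(a))+\omega\tau_a$. The conditions $p\ge0$ and $p_i+p_j\ge w_U(i,j)$ are linear in $(p,U)$, so $p$ is unblocked for $U$. Hence the subsidies $s_a=(p_a-\pi_a)^+$ are feasible.

An unmatched agent receives $s_a=p_a$. For $(i,j)\in X$, put
\[
e_i=p_i-\pi_i=\sum_b\kappa_b\theta_i^b-\omega\tau_i,\qquad g_{ij}=p_i+p_j-w_U(i,j)\ge0.
\]
Since $\pi_i+\pi_j=w_U(i,j)$, we have $p_j-\pi_j=g_{ij}-e_i$. Thus $s_i+s_j\le g_{ij}+|e_i|$. Summing over all agents gives
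\[
\sum_as_a\le\sum_ap_a-w_U(X)+\sum_i|e_i|.
\]
The claim follows because $\sum_ap_a=\sum_b\kappa_bW(y^b)$.
\end{proof}

The first step, averaging unblocked vectors, is the one that fails for $\beta<1$.

\subsection{Instantiations of the meta-algorithm}\label{sec:inst}

Both algorithms run \textsc{MetaMatch} with $\delta=\eps/71$.

\paragraph{Lossless transfers.}
The planner of \textsc{MatchScales} uses the parameters
\[
D=\lceil8/\delta\rceil,\quad h=\lceil256\log(n+1)/\delta^2\rceil,\quad m=\lceil e^{88/\delta}\rceil,\quad Q=\lceil8n/\delta\rceil,\quad M=(hm)^D.
\]
For $0\le k\le D$, partition the $M$ steps into consecutive \emph{$k$-periods} of $(hm)^k$ steps. For $k\ge1$, split each $k$-period into $h$ consecutive \emph{seasons}, so that each season consists of $m$ $(k-1)$-periods. For an interval $B$ of steps, let $y^B$ be the average of the utilities over $B$.

The planner runs levels $k=1,\dots,D$ in parallel. In a season made up of the $(k-1)$-periods $B_1,\dots,B_m$, level $k$ acts as follows.
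\begin{enumerate}
\item \emph{Choose a fractional matching.} Let $w$ be the sum of the matrices $w_{y^B}$ over the earlier seasons $B$ of the current $k$-period. With $\eta=\sqrt{\log(n+1)/(4h)}$, let $Z$ maximize
\[
\eta\ip{w}{Z}-\sum_{i,j}Z_{ij}\log Z_{ij}
\]
over nonnegative matrices whose row and column sums are at most $1$.
\item \emph{Round it.} The bipartite multigraph with $\lfloor QZ_{ij}\rfloor$ copies of each edge $(i,j)$ has maximum degree at most $Q$. Split it into $Q$ matchings by K\H{o}nig's edge-coloring theorem.
\item \emph{Forecast transfers.} For each of these matchings $X$, let $\theta^b$ be the ideal transfers for $X$ under $y^{B_b}$. For each $r\le m$, once $B_r$ has ended, create a contract with a new label, the matching $X$, and customer transfers $P_r(\theta)$. Each matched provider receives the negative of the customer's transfer.
\item \emph{Assign weights.} Give this contract weight $\kappa_{rb}/(DQ)$ at every step of $B_b$, for each $b>r$.
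\end{enumerate}
The weights at each step total at most $1$, the width is $K=DQm$, and all transfers are at most $3$ in absolute value. We prove Theorem~\ref{thm:tu} in Appendix~\ref{app:tu}.

\paragraph{Lossy or no transfers.}
The planner of \textsc{MatchForecast} uses harmonic weights with
\[
m=M=\big\lceil\exp\big((24\log(2n^2)+10)/\delta\big)\big\rceil.
\]
Contract $r$ is any outcome that is stable for $P_r(y)\in[-1,1]^E$, and $q_b(r)=\kappa_{rb}$ for $b>r$. Stable payoffs are nonnegative, so no payment exceeds $1$. The width is at most $M$. We prove Theorem~\ref{thm:any} in Appendix~\ref{app:any}.

\subsection{Matching lower bounds}

Both lower bounds establish more than is stated. With probability at least $1/2$, every matching that the platform posts is far from stable for \emph{every} weighted average of the current and later rounds, whatever the transfers. It would not help the platform to choose in hindsight when to reuse a contract.

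For $\beta=1$, matches become valuable for random stretches of time, and shorter stretches are slightly more valuable. Among $n$ potential partners, some stay valuable for about $\log n$ consecutive stretches at each scale, but the platform cannot know which. There is room for $\Theta(1/\eps)$ scales whose values differ by $\Theta(\eps)$. A bottom layer of rare, very valuable matches takes $\Omega(n)$ rounds to find under bandit feedback.

For $\beta<1$, we use pairs whose members take turns gaining from a match. These pairs block without being more valuable than pairs at other scales. The adversary only needs them to exchange roles at the right moment. With $n$ potential partners per agent, it can cover $\sqrt n$ candidate moments at each scale, so each of the $\Theta(1/\eps)$ scales contributes a factor of $\sqrt n$ to the horizon. The proofs are in Appendices~\ref{app:tulb} and~\ref{app:lossylb}.

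\section{Extension: Restricted Competitors}\label{sec:ext}

For $\beta=1$, Proposition~\ref{prop:basic} identifies $R_T$ with the profit of the best unrestricted competitor. If competitors come from a known class, a $\sqrt T$ rate is possible.

\begin{theorem}\label{thm:finite}
Let $\beta=1$, and suppose that all feedback lies in $[-1,1]$. Let $\Phi$ be a finite set of at least two maps from outcomes to deviations. Some algorithm guarantees, against every adversary,
\[
\E\max_{\phi\in\Phi}\sum_{t=1}^TG(\phi(o^t),o^t;u^t)=O\Big(\sqrt{n^3T\log|\Phi|}\Big).
\]
\end{theorem}

For example, let each competitor believe a fixed utility function $v$, taken from a grid of mesh $1/T$ in $[-1,1]^E$, and choose the best deviation according to $v$. The bound is then $\widetilde O(n^{5/2}\sqrt T)$. If utilities happen to be fixed, the best such competitor earns the cumulative Subset Instability of~\cite{JWWJS}, up to $O(n)$.

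The algorithm, given in Appendix~\ref{app:finite}, keeps exponential weights over competitors. In each round it uses gradient ascent to find a lottery over outcomes against which their mixture cannot profit, \emph{even if utilities could be as large as $4$}. This exaggeration replaces optimism. A lottery that is safe against such utilities must either try the pairs that competitors recruit or leave enough slack to pay for not trying them.

\section{Which equilibria can be learned against an adversary?}

Our results separate two properties of a market. Existence of equilibria, together with a Lipschitz measure of instability, gives learning in polynomially many rounds for each fixed accuracy. Our nearly linear bound also uses that dual prices can be averaged over time, and an arbitrarily small fixed loss in transfers rules out any such bound at high enough accuracy. It would be interesting to know whether this dividing line persists in other markets.

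Our bounds are tight in the order of the exponents for fixed $\eps$ and $\beta$ and large $n$. Other regimes remain open. We do not know whether the factor $e^{O(1/\eps^2)}$ in Theorem~\ref{thm:tu} is needed. As $\beta\to1$, our bounds on the exponent of $n$, of orders $(1-\beta)/\eps$ and $1/\eps$, move apart. Finally, our main results assume that the same agents are present in every round.

\appendix

\section{Classical Results}\label{app:classical}

\paragraph{Existence of stable outcomes.}
For $\beta=0$, deferred acceptance with arbitrary tie-breaking gives a stable outcome with zero transfers~\cite{GS}. More generally, a one-to-one market has a stable outcome whenever, for each pair, the partners' utilities are continuous functions of a signed payment that map $\R$ onto $\R$, one strictly increasing and the other strictly decreasing~\cite{CK,DG}. This covers $0<\beta\le1$.

\paragraph{The discrete Hilbert transform.}
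For $p\ge2$ and $z\in\ell^p(\mathbb Z)$, the sequence $(\mathcal Hz)_r=\sum_{b\ne r}z_b/(r-b)$ satisfies
\begin{equation}\label{eq:hilbert}
\|\mathcal Hz\|_p\le\pi\cot\big(\tfrac{\pi}{2p}\big)\|z\|_p\le2p\|z\|_p.
\end{equation}
Boundedness is due to M.~Riesz, and the constant is from~\cite{BK}.

\paragraph{Following the regularized leader.}
Let $\psi$ be $\sigma$-strongly convex with respect to a norm on a compact convex set. Let $w_1,\dots,w_h$ have dual norm at most $B$, and let $Z_g$ maximize $\eta\ip{\sum_{g'<g}w_{g'}}{Z}-\psi(Z)$. Then for every $Z^*$ in the set~\cite[Theorem~2.11]{Sha},
\begin{equation}\label{eq:ftrl}
\sum_g\ip{w_g}{Z^*-Z_g}\le\frac{\max\psi-\min\psi}{\eta}+\frac{\eta hB^2}{\sigma}.
\end{equation}

\section{Proofs for Section~\ref{sec:measure}}\label{app:measure}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Part~1 holds because $\bar u_c=u$ for every $c$. For part~2, $G$ is affine in the utilities, so
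\[
\sum_tG(\phi(c^t),o^t;u^t)=\sum_cT_c\,G(\phi(c),o_c;\bar u_c).
\]
Maximize each term separately and apply~\eqref{eq:subset}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Let $s$ be a feasible subsidy for $(\omega,U)$ and let $\Delta=\|U-U'\|_\infty$. Put $s'_a=s_a+2\Delta+((\omega-\omega')\tau_a)^+$. In passing from $(\omega,U,s)$ to $(\omega',U',s')$, every subsidized payoff rises by at least $\Delta$. What an agent obtains from any given partner and transfer rises by at most $\Delta$. So $s'$ is feasible for $(\omega',U')$.

At most one member of each matched pair has $(\omega-\omega')\tau_a>0$, so the added cost is at most $4n\Delta+3n|\omega-\omega'|$. Symmetry gives the inequality. The last claim follows from $J(o;0,0)=0$.
\end{proof}

\section{Proofs for Section~\ref{sec:regret}}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\paragraph{Step 1: A sampling bound.}
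Condition on the history before a block. Consider a sum $Y=\sum_t(\xi_tf_t-\rho v_t)$ over the block's $L$ rounds, with the following ingredients. The number $v_t\in[-1,1]$ is fixed before the platform moves in round $t$. The indicator $\xi_t$ has conditional mean $\rho$. The observation $f_t$ is $v_t$ plus conditionally $1$-subgaussian noise, which may be zero.

For $|\lambda|=\delta\le1/2$, put $z=\lambda v_t+\lambda^2/2$. Then $|z|\le5\delta/4\le1$, so $e^z-1\le z+z^2\le\lambda v_t+3\delta^2$. Conditionally on the past and on $v_t$,
\[
\E e^{\lambda\xi_tf_t}\le1+\rho(e^z-1)\le\exp(\lambda\rho v_t+3\rho\delta^2).
\]
Hence $\E e^{\pm\delta Y}\le e^{3\rho\delta^2L}$. For any collection of at most $3n^2$ such sums with the same $\rho$, Jensen's inequality gives
\begin{equation}\label{eq:sampling}
\E\max|Y|\le\log(6n^2)/\delta+3\delta\rho L.
\end{equation}

\paragraph{Step 2: One block.}
Let $U^b$ be the sum of $u^t$ over block $b$. Each coordinate is explored with probability $\rho=\delta/n$, and clipping only reduces the error. So~\eqref{eq:sampling} gives
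\[
\E\|Ly^b-U^b\|_\infty\le n\log(6n^2)/\delta^2+3\delta L\le4\delta L.
\]
Let $S_{c,b}\in\R\times\R^E$ be the sum of the vectors $(1,u^t)$ over the rounds of block $b$ in which $c$ is posted. Apply~\eqref{eq:sampling} without noise and with $\rho=(1-\delta)q_b(c)$, and sum over the at most $K$ contracts of positive weight:
\[
\E\sum_c\big\|S_{c,b}-(1-\delta)q_b(c)\,(L,U^b)\big\|_\infty\le K\log(6n^2)/\delta+3\delta L\le4\delta L.
\]
Together, these give $\E\sum_c\|S_{c,b}-(1-\delta)Lq_b(c)\,(1,y^b)\|_\infty\le8\delta L$.

\paragraph{Step 3: Summing.}
By Lemma~\ref{lem:lip}, $J(o_c;\cdot)$ is $7n$-Lipschitz in the $\ell_\infty$ norm, and it is homogeneous. So in one run of $M$ blocks, the planner's contracts contribute in expectation at most $L$ times the first term of its loss, plus $56\delta nLM$. Every other round costs at most $7n$. Idle rounds therefore contribute in expectation at most $L$ times the second term of the loss, and exploration contributes at most $7\delta nLM$.

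The expected regret of a run is thus at most $64\delta nLM$. The rounds after the last complete run cost at most $7nLM\le7\delta nT$. \qed

\subsection{Proof of Lemma~\ref{lem:harm}}

With $H_0=0$ we have $\omega_r=H_{m-r}/H_m$. In the sum $\sum_{k=0}^{m-1}(H_m-H_k)$, each term $1/l$ with $l\le m$ appears $l$ times, so the sum equals $m$. This proves the first claim.

Fix a coordinate $e$ and extend the sequence $z^b(e)$ by zero outside $\{1,\dots,m\}$. Its Hilbert transform at $r$ is $H_m(P_r(e)-F_r(e))$. By~\eqref{eq:hilbert},
\[
\sum_r|F_r(e)-P_r(e)|^p\le(2p/H_m)^p\,m.
\]
Taking $p=2$, applying Cauchy--Schwarz, and summing over $e$ gives the $\ell_1$ bound. For general $p\ge2$, H\"older's inequality gives
\[
\sum_r\|F_r-P_r\|_\infty\le m^{1-1/p}\Big(\sum_{r,e}|F_r(e)-P_r(e)|^p\Big)^{1/p}\le\frac{2pN^{1/p}m}{H_m}.
\]
Take $p=\log N$. \qed

\subsection{Proof of Theorem~\ref{thm:tu}}\label{app:tu}

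\paragraph{Step 1: One matching in one season.}
Fix a level $k$, a season $B$ made up of $B_1,\dots,B_m$, and one of its $Q$ matchings $X$. Let
\[
g_b=W(y^{B_b})-w_{y^{B_b}}(X)\ge0.
\]
Measure weight in units of $(hm)^{k-1}/(DQ)$. In these units, contract $r$ has total weight $\omega_r$ and total utility $\sum_{b>r}\kappa_{rb}y^{B_b}$. By Lemma~\ref{lem:main}, it contributes at most
\[
\sum_{b>r}\kappa_{rb}g_b+\|F_r(\theta)-\omega_rP_r(\theta)\|_1\le\sum_{b>r}\kappa_{rb}g_b+\|F_r(\theta)-P_r(\theta)\|_1+3n(1-\omega_r).
\]
Sum over $r$. We have $\sum_{r<b}\kappa_{rb}\le1$, and the vectors $\theta^b/3$ have at most $n$ coordinates, each in $[-1,1]$. Lemma~\ref{lem:harm} thus bounds the sum by $\sum_bg_b+15nm/H_m$.

This matching's share of the available weight is $m$ units, of which $m-\sum_r\omega_r=m/H_m$ are unused. Its total contribution to the loss, in these units, is therefore at most
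\[
\sum_bg_b+22nm/H_m.
\]

\paragraph{Step 2: One level.}
Let $V_k\in[0,2n]$ be the average of $W(y^{B'})$ over all $k$-periods $B'$. The average of the indicator matrices of a season's $Q$ matchings differs from its fractional matching $Z$ by at most $1/Q$ in each entry. So their average welfare under $y^B$ is at least $\ip{w_{y^B}}{Z}-2n^2/Q$.

The function $\psi(Z)=\sum Z_{ij}\log Z_{ij}$ takes values in $[-n\log(n+1),0]$ on fractional matchings. It is $(1/n)$-strongly convex with respect to the $\ell_1$ norm, since Cauchy--Schwarz gives $\sum x_{ij}^2/Z_{ij}\ge\|x\|_1^2/n$. The matrices $w_{y^B}$ have entries in $[-2,2]$. Apply~\eqref{eq:ftrl} to the $h$ seasons of a $k$-period $B'$, with $Z^*$ a maximum weight matching for $y^{B'}$. It shows that the average of $\ip{w_{y^B}}{Z}$ over these seasons is at least
\[
W(y^{B'})-4n\sqrt{\log(n+1)/h}.
\]
Summing Step~1 over all matchings and seasons, we find that level $k$ contributes at most
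\[
\frac MD\left(V_{k-1}-V_k+4n\sqrt{\frac{\log(n+1)}h}+\frac{2n^2}Q+\frac{22n}{H_m}\right).
\]

\paragraph{Step 3: All levels.}
The differences $V_{k-1}-V_k$ telescope to at most $2n$. Since $H_m\ge\log m$, the loss is at most
\[
nM\left(\frac2D+4\sqrt{\frac{\log(n+1)}h}+\frac{2n}Q+\frac{22}{H_m}\right)\le\delta nM.
\]
Lemma~\ref{lem:reduction} gives $\E R_T\le\eps nT$ for $T\ge LM/\delta$. Finally, $L\le e^{O(1/\eps)}\,n\log n$ and $M\le(\log n)^{O(1/\eps)}e^{O(1/\eps^2)}$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}\label{app:any}

The outcome $o_r$ of contract $r$ satisfies $J(o_r;1,P_r(y))=0$. By Lemma~\ref{lem:lip},
\[
J(o_r;\omega_r,F_r(y))\le4n\|F_r(y)-P_r(y)\|_\infty+3n(1-\omega_r).
\]
The unused weight is $\sum_r(1-\omega_r)$. By Lemma~\ref{lem:harm} with $N=2n^2$, the loss is at most
\[
\big(24\log(2n^2)+10\big)\,nM/H_M\le\delta nM.
\]
Apply Lemma~\ref{lem:reduction}, and note that $LM/\delta\le n^{O(1/\eps)}$. \qed

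\subsection{Proof of Theorem~\ref{thm:tulb}}\label{app:tulb}

In both lower bounds we draw the whole sequence of utilities in advance, so averaging yields a fixed bad sequence. We may also fix the platform's random bits. All asymptotics are for $n\to\infty$ with $\eps$ and $\beta$ fixed.

\paragraph{Step 1: Constructing the instance.}
Set
\[
D=\Big\lfloor\frac1{25\eps}\Big\rfloor,\quad\gamma=\frac1{100D},\quad\rho=\frac\gamma D,\quad h=\Big\lfloor\frac{\log n}{2D\log(1/\rho)}\Big\rfloor,\quad L=\Big\lfloor\frac{\gamma n}{100}\Big\rfloor.
\]
For large $n$ we have $Lh^D\ge n(\log n)^{D/2}\ge T$. For $0\le k\le D$, partition the rounds $1,\dots,Lh^D$ into consecutive \emph{$k$-nodes} of length $Lh^k$. Put $\alpha_k=(D+1-k)/(2D)$, so that $\alpha_1=1/2$ and $\alpha_{D+1}=0$.

For each pair $(i,j)$, draw the following variables, all independently.
\begin{itemize}
\item For each $0$-node, a \emph{prize}, which is on with probability $100/n$.
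\item For each $1\le k\le D$ and each $(k-1)$-node, a \emph{$k$-switch}, which is on with probability $\rho$.
\end{itemize}
Round $t$ is governed by the variables of the nodes that contain it. If the prize is on, then $u^t_i(j)=1$. Otherwise $u_i^t(j)$ is the largest $\alpha_k$ whose $k$-switch is on, or $0$ if there is none. Providers always have utility $0$.

\paragraph{Step 2: Bounding the platform's welfare.}
For $t_0\le t$, let $\ell=\ell(t_0,t)$ be the least $k$ such that one $k$-node contains both rounds. We claim that with probability $1-o(1)$,
\begin{equation}\label{eq:platform}
w_{u^t}(X^{t_0})\le\alpha_{\ell+1}n+3\gamma n\qquad\text{for all }t_0\le t\le T.
\end{equation}

Suppose first that $\ell=0$. Within a $0$-node, reveal each pair's prize when the pair is first matched. At most $nL$ prizes are revealed, and each is on with conditional probability $100/n$. Since $100L\le\gamma n$, a Chernoff bound shows that at most $2\gamma n$ of them are on, except with probability $e^{-\gamma n/3}$. The prizes of the pairs in $X^{t_0}$ are among those revealed. A pair whose prize is off has value at most $\alpha_1$, so~\eqref{eq:platform} holds.

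Now suppose that $\ell\ge1$. The prizes that govern round $t$, and its $k$-switches with $k\le\ell$, belong to nodes that begin after $t_0$. They are therefore independent of $X^{t_0}$. A given pair has one of them on with probability at most $D\rho+100/n\le2\gamma$. By Hoeffding's inequality, at most $3\gamma n$ pairs of $X^{t_0}$ do, except with probability $e^{-2\gamma^2n}$. Every other pair has value at most $\alpha_{\ell+1}$. A union bound over $(t_0,t)$ proves the claim.

\paragraph{Step 3: Finding better matchings.}
Suppose each pair is included in a graph independently with probability $q$. Then the graph has a matching of size at least $(1-\zeta)n$, except with probability $4^ne^{-q\zeta^2n^2}$. Indeed, a smaller maximal matching would leave sets of more than $\zeta n$ agents on the two sides with no edge between them.

Call a pair \emph{durable} at $t_0$ if, for every $1\le k\le D$, its $k$-switches are on throughout the $k$-node containing $t_0$. This has probability $\rho^{hD}\ge n^{-1/2}$. We apply the previous paragraph with $\zeta=1/6$ to prizes and with $\zeta=\gamma$ to durable pairs. With probability $1-o(1)$, for every $t_0$ there are
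\begin{itemize}
\item a matching $Y$ of at least $5n/6$ pairs whose prizes are on at $t_0$, and
\item a matching $Y'$ of at least $(1-\gamma)n$ pairs that are durable at $t_0$.
\end{itemize}
For $t\ge t_0$, the second matching satisfies $w_{u^t}(Y')\ge\alpha_{\max(\ell,1)}n-\gamma n$.

\paragraph{Step 4: Concluding.}
Assume the events of Steps~2 and~3. Consider a contract first posted in round $t_0$, and let $f$ be the fraction of its rounds that lie in the $0$-node of $t_0$. Its instability is at least $W(\bar u_c)-w_{\bar u_c}(X^{t_0})$.

If $f\le3/4$, comparing with $Y'$ bounds this below by
\[
\frac{(1-f)n}{2D}-4\gamma n\ge\frac n{12D}.
\]
If $f>3/4$, comparing with $Y$ bounds it below by
\[
\frac34\cdot\frac{5n}6-\frac n2-3\gamma n\ge\frac n{12D}.
\]
So $R_T\ge nT/(12D)$ with probability at least $1/2$, and $\E R_T\ge nT/(24D)>\eps nT$. \qed

\subsection{Proof of Theorem~\ref{thm:lossylb}}\label{app:lossylb}

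Set
\[
\sigma=\frac{1-\beta}2,\quad D=\Big\lfloor\frac{1-\beta}{513\eps}\Big\rfloor,\quad\delta=\frac1{4D},\quad\rho=\frac{\sigma\delta}{192},\quad N=\Big\lceil\frac2{\sigma\delta}\Big\rceil,\quad h=\lfloor\sqrt n\rfloor.
\]
For large $n$ we have $h^D\ge n^{D/3}\ge T$. For $0\le k\le D$, partition the rounds $1,\dots,h^D$ into consecutive $k$-nodes of length $h^k$. The \emph{children} of a $k$-node are the $h$ $(k-1)$-nodes inside it.

For $k\ge1$, a \emph{cut} of a $k$-node is a pair $(A,B)$, where $A$ is the union of its first $r$ children for some $1\le r<h$, and $B$ is the rest of the node. A $0$-node $\{t\}$ has the single cut $A=B=\{t\}$.

\paragraph{Step 1: Every distribution over rounds straddles a cut.}
We claim that every probability distribution $\nu$ on the rounds has a cut with $\nu(A)\ge\delta$ and $\nu(B)\ge\delta$.

Suppose not. In a node of level at least $1$ and mass at least $\delta$, take the first child at which the cumulative mass reaches $\delta$. The earlier children have total mass less than $\delta$. So do the later children, since otherwise we would have the desired cut. The chosen child therefore has all but at most $2\delta$ of the node's mass. Descending $D$ times from the root, we reach a single round of mass at least $1-2\delta D=1/2$. Its cut has the desired property, a contradiction.

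\paragraph{Step 2: Constructing the instance.}
Each pair $(i,j)$ draws a level uniformly from $\{0,\dots,D\}$. For each node of that level, it draws a uniformly random cut $(A,B)$ and two amplitudes $\alpha$ and $\alpha'$. Each amplitude is $0$ with probability $1-\rho$ and is otherwise uniform on $\{1/N,2/N,\dots,1\}$. All draws are independent. For $t$ in the node, set
\[
\big(u^t_i(j),\,u^t_j(i)\big)=\alpha\,\mathbf 1[t\in A]\,(1,\ \sigma-1)+\alpha'\,\mathbf 1[t\in B]\,(\sigma-1,\ 1).
\]
Both entries lie in $[-1,1]$. We call the two summands \emph{pulses}; they cover the intervals $A$ and $B$. Each pulse benefits one member of the pair and harms the other.

\paragraph{Step 3: Blocking pairs are plentiful.}
We claim that the following holds with probability $1-o(1)$.
\begin{quote}
$(\ast)$\quad For every distribution $\nu$ on the rounds, with $\bar u=\sum_t\nu(t)u^t$, any at least $n/2$ customers and at least $n/2$ providers include a pair $(i,j)$ with $\bar u_i(j)\ge\sigma\delta/4$ and $\bar u_j(i)\ge\sigma\delta/4$.
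\end{quote}

A \emph{pattern} consists of a node, one of its cuts, and two nonzero amplitudes. Let $\Gamma$ be the set of pairs that drew the node's level and then drew this cut and these amplitudes at the node. Each pair belongs to $\Gamma$ independently, with a common probability
\[
q\ge\frac{(\rho/N)^2}{(D+1)h}=\Omega(n^{-1/2}).
\]
For a round $t$ outside the node, a pair belongs to $\Gamma$ and has nonzero utilities at $t$ with probability at most $2\rho q$. Chernoff bounds give two facts.
\begin{enumerate}
\item Except with probability $4^ne^{-qn^2/32}$, any at least $n/2$ customers and at least $n/2$ providers span at least $qn^2/8$ pairs of $\Gamma$.
\item Except with probability $h^De^{-2\rho qn^2/3}$, in each round outside the node at most $4\rho qn^2$ pairs of $\Gamma$ have nonzero utilities.
\end{enumerate}
There are polynomially many patterns and $qn^2=\Omega(n^{3/2})$. So both facts hold for all patterns with probability $1-o(1)$. Assume that they do.

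Given $\nu$, take a cut $(A,B)$ from Step~1. Let $\alpha$ and $\alpha'$ be the least amplitudes with $\alpha\nu(A)\ge\delta$ and $\alpha'\nu(B)\ge\delta$. Both products are at most $\delta+1/N\le\delta(1+\sigma/2)$. For a pair with this pattern, the node contributes to each member's average utility at least
\[
\delta-(1-\sigma)\,\delta\,(1+\sigma/2)\ge\sigma\delta/2.
\]
For each pair in $\Gamma$, consider the $\nu$-mass of the rounds outside the node in which it has nonzero utilities. By the second fact, these masses sum to at most $4\rho qn^2$. By the first, some pair between the two given sets has such mass at most $32\rho\le\sigma\delta/4$. Since utilities are at least $-1$, this pair satisfies $(\ast)$.

\paragraph{Step 4: The platform's pairs do not take turns.}
Fix $t_0\le T$. Call a pulse \emph{old} if its interval begins before round $t_0$, and \emph{new} otherwise. Condition on all levels, all cuts, and the amplitudes of all old pulses. This determines $X^{t_0}$, even under full feedback, and leaves the new amplitudes independent with their original distribution.

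At most two pulses of a pair cover any given round. By Hoeffding's inequality, for each $t\ge t_0$, at most $3\rho n$ pairs of $X^{t_0}$ have a nonzero new pulse covering $t$, except with probability $e^{-2\rho^2n}$. With probability $1-o(1)$ this holds for all $t_0\le t\le T$. Assume that it does.

Each pair has at most one old pulse that covers any round from $t_0$ on. Indeed, at a positive level its pulses cover disjoint intervals, and at level $0$ they cover single rounds. Now let $\nu$ be supported on $\{t_0,\dots,T\}$, and let $\bar u=\sum_t\nu(t)u^t$. For each pair $e\in X^{t_0}$ we can name its members $a$ and $a'$ so that
\begin{equation}\label{eq:onesided}
\big(\bar u_a(a'),\,\bar u_{a'}(a)\big)=\lambda_e\,(1,\ \sigma-1)+r_e,\qquad\lambda_e\ge0,\qquad\sum_{e\in X^{t_0}}\|r_e\|_\infty\le3\rho n.
\end{equation}
Here the first term comes from the old pulse and $r_e$ comes from the new ones.

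\paragraph{Step 5: Concluding.}
Assume the events of Steps~3 and~4. Consider a contract first posted in round $t_0$, and let $\nu$ be uniform on its rounds. Let $s$ be any feasible subsidy, and let $p=\pi+s\ge0$ be the subsidized payoffs under $\bar u$.

We first bound $\sum_ap_a$ from above. Take a matched pair $e$ with members $a$ and $a'$ as in~\eqref{eq:onesided}. All transfers in $\mathcal T_\beta$ satisfy $\beta\tau_a+\tau_{a'}\le0$ and $\tau_a+\tau_{a'}\le0$. Since $\beta+\sigma-1=-\sigma$, we obtain
\begin{align*}
0\le\beta p_a+p_{a'}&\le-\sigma\lambda_e+2\|r_e\|_\infty+s_a+s_{a'},\\
p_a+p_{a'}&\le\phantom{-}\sigma\lambda_e+2\|r_e\|_\infty+s_a+s_{a'}.
\end{align*}
Adding these gives $p_a+p_{a'}\le4\|r_e\|_\infty+2(s_a+s_{a'})$. Unmatched agents have $p_a=s_a$. Therefore
\[
\sum_ap_a\le2\sum_as_a+12\rho n=2\sum_as_a+\frac{\sigma\delta n}{16}.
\]

On the other hand, at least $n/2$ agents must have $p_a\ge\sigma\delta/4$. Otherwise more than $n/2$ agents on each side would have $p_a<\sigma\delta/4$, and $(\ast)$ would give a pair that blocks without any transfer. Thus $\sum_ap_a\ge\sigma\delta n/8$, and so
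\[
\sum_as_a\ge\frac{\sigma\delta n}{32}=\frac{(1-\beta)n}{256D}.
\]
With probability at least $1/2$ this holds for every contract. Hence $\E R_T\ge(1-\beta)nT/(512D)>\eps nT$. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

We combine exponential weights over objectives~\cite{LNPR}, the implicit-exploration estimator analyzed in~\cite{Neu}, and a fixed point that holds in expectation, in the spirit of~\cite{ZAFS}. The enlarged range of utilities in Step~1 is what lets these work together under bandit feedback.

Let $\gamma=\sqrt{\log|\Phi|/(nT)}$ and $\eta=\gamma/(16n)$. If $\gamma>1$, always posting the empty matching meets the bound, so assume $\gamma\le1$. In each round, let $\lambda$ be the distribution on $\Phi$ with $\lambda_\phi\propto\exp(\eta\sum_{t'<t}\widehat G^{t'}_\phi)$, where the estimates $\widehat G$ are defined in Step~2. We omit the round index when possible.

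\paragraph{Step 1: Choosing a lottery.}
For $v\in[-1,4]^E$, let $o(v)$ be an outcome that is stable for $v$. Its transfers are at most $4$ in absolute value. The function
\[
g_v(z)=\sum_\phi\lambda_\phi\,G\big(\phi(o(v)),o(v);z\big)
\]
is affine in $z$, and its gradient has Euclidean norm at most $2\sqrt n$. Stability gives $g_v(v)\le0$.

Run projected online gradient ascent on $[-1,4]^E$, answering each iterate $v_k$ with the reward function $g_{v_k}$. After $N$ iterations its average regret is $O(n^{3/2}/\sqrt N)$~\cite{Zin}. So for some $N=O(n^3/\gamma^2)$, the average $\bar g=\frac1N\sum_kg_{v_k}$ is at most $\gamma$ on all of $[-1,4]^E$. The platform posts $o=o(v_k)$ for a uniformly random $k$.

For $e\in E$, let $x_e$ be the probability that $o$ matches the pair $e$. Let $\chi_\phi\in\{0,1\}^E$ indicate the ordered pairs matched by the deviation $\phi(o)$, and let $a_\phi$ be its expectation over the lottery. Then $\|a_\phi\|_1\le2n$. Put
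\[
q=\sum_\phi\lambda_\phi a_\phi,\qquad\Delta=\sum_e(q_e-x_e)^+,\qquad V=\sum_e\frac{q_e}{x_e+\gamma}.
\]
The coefficient of $z_e$ in $\bar g$ is at least $q_e-x_e$. Evaluate $\bar g$ at the point obtained from $u^t$ by adding $3$ to each coordinate with $q_e>x_e$. This gives the first inequality below, and $q_e\le x_e+(q_e-x_e)^+$ gives the second:
\begin{equation}\label{eq:slack}
\bar g(u^t)\le\gamma-3\Delta,\qquad\gamma V\le2\gamma n^2+\Delta.
\end{equation}

\paragraph{Step 2: Estimating the gains.}
Let $f_e$ be the feedback on a matched ordered pair $e$. Let $f_a$ be agent $a$'s feedback, or $0$ if $a$ is unmatched. Write $S_\phi$ for the coalition in $\phi(o)$, and define
\[
\ell_e=1-u^t_e,\qquad\widehat\ell_e=\frac{(1-f_e)\,\mathbf 1[e\text{ is matched}]}{x_e+\gamma},\qquad\widehat G_\phi=\ip{a_\phi}{\mathbf 1-\widehat\ell\,}-\sum_{a\in S_\phi}(f_a+\tau_a).
\]
We have $\widehat\ell\ge0$ and $|\widehat G_\phi+\ip{a_\phi}{\widehat\ell\,}|\le12n$, so $\eta\widehat G_\phi\le1$.

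Let $\E_t$ condition on the past and on $u^t$. Then $\ell_e-\E_t\widehat\ell_e\le2\gamma/(x_e+\gamma)$ and $\E_t\widehat\ell_e^{\,2}\le4/(x_e+\gamma)$. Cauchy--Schwarz gives $\ip{a_\phi}{\widehat\ell\,}^2\le2n\sum_ea_{\phi,e}\widehat\ell_e^{\,2}$. Hence
\[
\E_t\sum_\phi\lambda_\phi\widehat G_\phi\le\bar g(u^t)+2\gamma V,\qquad\eta\,\E_t\sum_\phi\lambda_\phi\widehat G_\phi^2\le\eta(288n^2+16nV)=18\gamma n+\gamma V.
\]
By~\eqref{eq:slack}, the terms in $\Delta$ cancel when we add these bounds, and the sum is at most $25\gamma n^2$. Since $e^z\le1+z+z^2$ for $z\le1$, the logarithm of the total exponential weight grows by at most $\eta\sum_\phi\lambda_\phi(\widehat G_\phi+\eta\widehat G_\phi^2)$ in each round. Therefore
\begin{equation}\label{eq:hedge}
\E\max_\phi\sum_t\widehat G^t_\phi\le\frac{16n\log|\Phi|}\gamma+25\gamma n^2T.
\end{equation}

\paragraph{Step 3: From estimates to true gains.}
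We have
\[
G(\phi(o),o;u^t)-\widehat G_\phi=\Big[\ip{\chi_\phi-a_\phi}{u^t}+\sum_{a\in S_\phi}\big(f_a-u^t_a(\mu_{X^t}(a))\big)\Big]+\ip{a_\phi}{\widehat\ell-\ell}.
\]
The bracket is a martingale difference bounded by $8n$. The expected maximum over $\phi$ of its sum over rounds is thus at most $8n\sqrt{2T\log|\Phi|}$.

For the last term, suppose $e$ is matched and put $z=(1-f_e)/2\in[0,1]$. Then
\[
\frac\gamma2\,\widehat\ell_e\le\frac{\gamma z}{x_e+\gamma z}\le\log\Big(1+\frac{\gamma z}{x_e}\Big).
\]
It follows that $\E_te^{\gamma\widehat\ell_e/2}\le1+\gamma\ell_e/2\le e^{\gamma\ell_e/2}$. The weights $a_{\phi,e}/(2n)$ sum to at most $1$, so Jensen's inequality gives
\[
\E_t\exp\Big(\frac{\gamma}{4n}\ip{a_\phi}{\widehat\ell-\ell}\Big)\le1.
\]
The expected maximum over $\phi$ of the sum of the last term is therefore at most $4n\log|\Phi|/\gamma$. Adding these two bounds to~\eqref{eq:hedge} and substituting $\gamma$ proves the theorem. \qed

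\end{document}
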